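# When does a forward rule give a reverse rule in CHAD's logical relation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatory Homomorphic Automatic Differentiation (CHAD) gives the type $\sigma\to\mathbf{real}$ arbitrary functions as tangents, but only finite combinations of point evaluations as cotangents. We ask whether reverse mode therefore admits fewer higher-order primitives than forward mode. A primitive is admitted if it has a derivative rule that preserves the logical relation of Lucatelli Nunes and Vákár, which is built on everywhere differentiable maps.

Let $\sigma$ be formed from reals, tuples, sums, inductive types and coinductive types. We prove that a functional of type $(\sigma\to\mathbf{real})\to\mathbf{real}$ has a forward rule as soon as it sends related families to differentiable functions. The derivatives that occur are exactly the finite signed measures carried by finitely many products of finite sets. Hence forward rules always give reverse rules if and only if each value of $\sigma$ contains finitely many reals. This holds for inductive data and fails for streams of reals. Among simple types, the implication holds exactly up to order two. For inductive $\sigma$, we also show that each such functional is determined by boundedly many adaptive calls near every point of a dense open set of smooth arguments.

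## 1. Introduction

Automatic differentiation (AD) computes the derivative of a program from derivative rules for its primitives. CHAD (Vákár 2021; Vákár and Smeding 2022) organizes this computation as a structure-preserving functor. Lucatelli Nunes and Vákár (2023), cited below as [LV], extend it to total languages with sum, function, inductive and coinductive types. They prove it correct by interpreting the language in a category of logical relations, the *scone*. Their primitives are first-order and need only be differentiable.

A higher-order primitive can be added to this proof when it lifts to a morphism of the scone. Here the two modes look very different. If $\sigma$ has set of values $X$, then the tangent and cotangent spaces of $\sigma\to\mathbf{real}$ are
$$\prod_{x\in X}\mathbb R\qquad\text{and}\qquad\bigoplus_{x\in X}\mathbb R .$$
A forward rule for a functional may apply any linear form to the tangent. A reverse rule must return a finite list of points and weights. This suggests a question: **does every primitive with a forward rule have a reverse rule?**

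One expects integration to be a counterexample, but it has no forward rule either. The actual boundary depends on the domain $\sigma$, and it is crossed when one passes from lists to streams.

Our contributions are:

- an elementary description of the logical relation at $\sigma\to\mathbf{real}$, for $\sigma$ without function types (§4);
- a determination of the derivatives of all functionals that send this relation to differentiable maps (§5);
- a classification of such $\sigma$, and of the simple types, for which forward rules give reverse rules (§6);
- a generic sequentiality theorem for inductive $\sigma$, with an example showing that it cannot hold globally (§7).

Throughout, *differentiable* means Fréchet differentiable at every point. Derivatives need not be continuous. This convention, taken from [LV], is essential: integration does have a forward rule if all families are required to be smooth.

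## 2. Key ideas

### 2.1 Why integration is not a counterexample

Fix a smooth bump $b:\mathbb R^k\to[0,1]$ with $b(0)=1$, supported in the ball of radius $1/2$. The dimension $k$ will be clear from context.

Choose smooth $h_n\ge0$ supported in $(\frac1{n+1},\frac1n)$, with integral $4^{-n}$ and supremum $O(n^24^{-n})$. The function
$$p(t,x)=\sum_n b(4^nt-1)\,h_n(x)$$
is differentiable on $\mathbb R^2$. Its integral over $x\in[0,1]$ is $0$ for $t\le 0$ and equals $t$ at $t=4^{-n}$. So the integral is not differentiable at $t=0$.

**Insight 1.** Differentiability imposes no rate of convergence. We may therefore choose the time scales of a family after inspecting the functional. Doing so forces the derivative of the functional to commute with limits of a very weak kind.

### 2.2 Why streams are different

A differentiable curve of streams may make a jump of size one in a very short time, provided that the jump occurs in a late coordinate. A related family of functions on streams must respect all such curves. This forces it to be *uniformly* differentiable on sets such as $\{0,1\}^{\mathbb N}$.

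**Insight 2.** In a coinductive domain, the logical relation supplies the uniformity needed to differentiate under an integral sign, but only over products of finite sets.

### 2.3 The results

Let $\sigma$ be a closed type without function types. Its values form a set $X=\coprod_i\mathbb R^{J_i}$ with each $J_i$ countable. A *box* is a subset $\prod_{j\in J_i}Z_j$ of one component, with every $Z_j$ finite. Let $M(X)$ consist of the finite sums of finite signed Borel measures on boxes. Call $F:\mathbb R^X\to\mathbb R$ *admissible* if it sends related families to differentiable functions.

**Theorem A** (Theorem 5.4 and Proposition 5.5). *A functional $F:\mathbb R^X\to\mathbb R$ has a forward rule if and only if it is admissible. Its derivative at each point of a related family with at least one parameter is then given by a unique measure in $M(X)$. Every element of $M(X)$ occurs as such a derivative.*

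No linearity, continuity or chain rule is assumed in the definition of admissibility. Thus $M(X)$ is the cotangent space that the logical relation itself assigns to $\sigma\to\mathbf{real}$.

**Theorem B** (Theorems 6.1 and 6.2). *Every functional of type $(\sigma\to\mathbf{real})\to\mathbf{real}$ with a forward rule has a reverse rule if and only if all the $J_i$ are finite. Every element of a simple type with a forward rule has a reverse rule if and only if that type has order at most two.*

For inductive $\sigma$, finite support also follows from testing only on jointly differentiable families (Theorem 6.3).

**Theorem C** (Theorem 7.2 and Proposition 7.3). *Suppose that $\sigma$ has no coinductive types either, and that $F$ is admissible. Every non-empty open subset of $C^\infty(X)$ contains a non-empty open set on which $F(f)$ is determined by boundedly many adaptive calls to $f$. For $\sigma=\mathbf{real}$, some admissible functional has no terminating strategy on all of $C^\infty(\mathbb R)$.*

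## 3. Background: the logical relation

### 3.1 Three scones

Write $\mathbf{Fam}(\mathcal A)$ for the category of set-indexed families of objects of $\mathcal A$, and put
$$\mathcal C=\mathbf{Fam}(\mathbf{Set})\times\mathbf{Fam}(\mathbf{Vect})\times\mathbf{Fam}(\mathbf{Vect}^{op}).$$
The three factors hold the ordinary, forward-mode and reverse-mode semantics. Let $Y_k\in\mathcal C$ consist of $\mathbb R^k$ with its tangent and cotangent bundles.

The scone $\mathcal S$ of [LV, §12.1] is the comma category $\mathbf{Set}\downarrow\prod_{k\ge0}\mathcal C(Y_k,-)$. Each object that we use is an object $A$ of $\mathcal C$ together with a set of *related* families $(Y_k\to A)_k$. Morphisms preserve related families. The object $\mathbf R$ interpreting $\mathbf{real}$ relates the families $(g_k,Dg_k,(Dg_k)^t)_k$ with each $g_k:\mathbb R^k\to\mathbb R$ differentiable.

Omitting the third factor of $\mathcal C$ gives the forward scone $\mathcal S^{\rightarrow}$. Omitting the second gives the reverse scone $\mathcal S^{\leftarrow}$. The following results of [LV, §§6.4, 9 and 11] apply to all three scones.

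- **(F1)** The forgetful functor to the product of $\mathbf{Set}$ with the relevant factors of $\mathcal C$ creates limits, colimits, initial algebras and terminal coalgebras.
- **(F2)** The scone is cartesian closed, and its projections to the factors of $\mathcal C$ preserve exponentials. A family into $A\Rightarrow\mathbf R$ is related exactly when its evaluation on every related family of $A$ is related.
- **(F3)** The exponential $(X,V)\Rightarrow(\mathbb R,\mathbb R)$ in $\mathbf{Fam}(\mathbf{Vect})$ has base $\prod_x(\mathbb R\times V_x^*)$ and fibre $\mathbb R^X$. In $\mathbf{Fam}(\mathbf{Vect}^{op})$ it has base $\prod_x(\mathbb R\times V_x)$ and fibre $\bigoplus_X\mathbb R$.

The function types considered below denote singleton families in $\mathbf{Fam}(\mathbf{Set})$, which we identify with sets.

**Definition 3.1.** An element of such a type has a *forward rule* if it is the first component of a global element in $\mathcal S^{\rightarrow}$. It has a *reverse rule* if the same holds in $\mathcal S^{\leftarrow}$.

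All our statements and proofs remain valid if reverse rules are taken in $\mathcal S$ instead.

### 3.2 Types without function types

The next lemma extends the normal form for inductive types in [LV, §13.2]. It uses the standard description of inductive and coinductive types by trees (Abbott, Altenkirch and Ghani 2005).

**Lemma 3.2** (Normal form). *In each scone, a closed type $\sigma$ without function types denotes $\coprod_{i\in I}\mathbf R^{J_i}$, where each $J_i$ is countable and $|I|\le2^{\aleph_0}$. The sets $I$ and $J_i$ are the same in all three scones. If $\sigma$ has no coinductive types, then $I$ is countable and each $J_i$ is finite.*

*Proof.* Every factor in (F1) has the form $\mathbf{Fam}(\mathcal A)$ with $\mathcal A$ complete; this includes $\mathbf{Set}=\mathbf{Fam}(1)$. Small products distribute over small coproducts in such categories, and hence in the scone.

We show by induction that a type with free type variables denotes a coproduct of at most $2^{\aleph_0}$ countable products of copies of $\mathbf R$ and of its variables. Tuples and sums follow from distributivity.

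For fixed points, write the functor as $H(Y)=\coprod_sA_s\times Y^{B_s}$. Consider trees whose nodes carry labels $s$, where a node labelled $s$ has children indexed by $B_s$. For such a tree $T$, put $A_T=\prod_{v\in T}A_{s(v)}$. Then
$$\mu H=\coprod_{T\text{ well-founded}}A_T,\qquad \nu H=\coprod_TA_T .$$
Distributivity gives the structure isomorphisms. Folds exist uniquely by well-founded recursion on $T$.

For unfolds, (F1) lets us work in $\mathbf{Fam}(\mathcal A)$. A coalgebra on a family $(c_e)_e$ assigns to each index $e$ a label $s$ and a map $c_e\to A_s$. It also assigns to each $d\in B_s$ an index $e_d$ and a map $c_e\to c_{e_d}$. Iteration produces a tree $T$ and a map $c_e\to A_T$. These maps form the unique coalgebra morphism.

The trees are countable, and there are at most $2^{\aleph_0}$ of them. Without coinductive types, the same induction gives countably many labels, finite arities and finite trees. ∎

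From now on we fix such a type $\sigma$ and put $X=\coprod_{i\in I}\mathbb R^{J_i}$. We take $I\subseteq\mathbb R$, and take each $J_i$ to be an initial segment of $\{1,2,\dots\}$. We write $\mathbb R^J$ for the component under discussion. For points of one component, $x=_Ny$ means that $x_j=y_j$ for all $j\le N$ in $J$. A *cylinder function* is a function on $X$ that, on each component, is a smooth function of finitely many coordinates.

## 4. Plots of a function type

### 4.1 The relation in elementary terms

A *probe* is a map $\gamma:\mathbb R^k\to X$ that stays in one component and has differentiable coordinates. By Lemma 3.2 and (F1), the $k$-th members of the related families of $\sigma$ are the probes, equipped with their derivatives.

A sequence $(s_n,w_n)$ in $(\mathbb R^k\setminus\{0\})\times\mathbb R^J$ is *conical* if $s_n\to0$ and each coordinate of $w_n/|s_n|$ is bounded in $n$.

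**Definition 4.1** (Plots). Let $k\ge1$. A *$k$-plot* is a function $p:\mathbb R^k\times X\to\mathbb R$ with the following property. At every $(t,x)$ there are a linear form $\dot p(t,x)$ on $\mathbb R^k$, and a linear form $p'(t,x)$ on $\mathbb R^J$ involving finitely many coordinates, such that
$$p(t+s_n,x+w_n)=p(t,x)+\dot p(t,x)s_n+p'(t,x)w_n+o(|s_n|)\tag{1}$$
for every conical sequence. Both forms are determined by $p$.

**Lemma 4.2.** *In each scone and for $k\geq1$, the $k$-th members of the related families of $\sigma\to\mathbf{real}$ are exactly the $k$-plots, equipped with $\dot p$ and $p'$.*

*Proof.* Evaluation on constant probes shows that the components of a related family have the same underlying function $p$. By (F2) and (F3), the remaining condition is
$$D\big[p(t,\gamma(t))\big]=\dot p(t,\gamma(t))+p'(t,\gamma(t))\circ D\gamma(t)\quad\text{for every probe }\gamma.\tag{2}$$
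In reverse mode $p'$ involves finitely many coordinates. In forward mode it is, a priori, any linear form. Taking $w_n=\gamma(t+s_n)-\gamma(t)$ shows that every plot satisfies (2).

Conversely, assume (2), fix $(t,x)$, and let $(s_n,w_n)$ be conical. Put $r_n=|s_n|$. Pass to a subsequence such that $r_{n+1}\le r_n/4$, $s_n/r_n\to u$, and $w_n/r_n\to v$ coordinatewise. Define
$$\gamma(t+s)=x+(u\cdot s)v+\sum_nb\Big(\frac{s-s_n}{r_n}\Big)\big(w_n-(u\cdot s_n)v\big).$$
The bumps have disjoint supports, and each coordinate of the $n$-th correction is $o(r_n)$. So $\gamma$ is a probe with $\gamma(t+s_n)=x+w_n$ and $D\gamma(t)s=(u\cdot s)v$. Along the subsequence, (2) gives
$$p(t+s_n,x+w_n)=p(t,x)+\dot p(t,x)s_n+r_n\,p'(t,x)v+o(r_n).\tag{3}$$

Suppose that $p'(t,x)$ does not factor through finitely many coordinates. Choose $v_n=_n0$ with $p'(t,x)v_n=1$. By (2) for affine probes, there are $r_n\to0$ such that
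$$\frac{p(t+r_ne_1,x+r_nv_n)-p(t,x)}{r_n}\longrightarrow\dot p(t,x)e_1+1.$$
This contradicts (3), since $v_n\to0$ coordinatewise. So $p'(t,x)$ involves finitely many coordinates, and (3) gives (1) along a subsequence of every conical sequence. This implies (1). ∎

Several closure properties follow from (1). The $k$-plots form a vector space, closed under multiplication by smooth functions of $t$. Cylinder functions are plots that are constant in $t$. Plots restrict to plots along injective affine maps of the parameter. Being a plot can be checked locally in $t$ and separately on each component.

The pair $a=(p(t,\cdot),p'(t,\cdot))$ is the *slice* of $p$ at $t$. For $F:\mathbb R^X\to\mathbb R$, write $Fp$ for the function $t\mapsto F(p(t,\cdot))$. Thus $F$ is admissible when $Fp$ is differentiable for every plot $p$.

**Proposition 4.3** (Rules). *$F$ has a forward rule if and only if it is admissible and there are linear forms $L_a$ on $\mathbb R^X$ such that*
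$$D(Fp)(t)v=L_a\big(\dot p(t,\cdot)v\big)\tag{4}$$
*whenever the plot $p$ has slice $a$ at $t$. It has a reverse rule if and only if, in addition, each $L_a$ can be chosen to be a finite combination of point evaluations.*

*Proof.* Necessity follows from (F3) and Lemma 4.2. For sufficiency, use $(f,f')\mapsto F(f)$ as the map on bases. Use $L_a$ as the linear part at slices, and zero elsewhere. Then (4) is preservation of the relation for $k\ge1$. For $k=0$ the relation only requires the underlying values to agree. ∎

### 4.2 Smoothing a plot

A plot *passes through* $a$ if its slice at $0$ is $a$. It is *null* if it passes through $(0,0)$. The *velocity* of a $1$-plot is the function $\dot p(0,\cdot)$ on $X$. Slices and velocities can be discontinuous, so we need regular approximations to them.

**Lemma 4.4** (Smoothing). *Let $p$ be a $1$-plot through $a=(f,f')$ with velocity $h$.*

1. *There are cylinder functions $g_n,h_n$ such that, for every $x$ and every sequence $w_n$ with $2^nw_n$ bounded in each coordinate,*
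$$g_n(x+w_n)=f(x)+f'(x)w_n+o(2^{-n}),\qquad h_n(x+w_n)\to h(x).$$
2. *For every $k$ there is a $k$-plot $P$ through $a$ with $\dot P(0,\cdot)=0$. For every linear form $\ell$ on $\mathbb R^k$ there is a null $k$-plot $q$ with $\dot q(0,x)=h(x)\ell$.*

*Proof.* Let $\varphi\ge0$ be the convolution of $\max(1-|y|,0)$ with an even mollifier supported in $[-1,1]$. Then $\sum_{m\in\mathbb Z}\varphi(y-m)=1$ and $\sum_mm\,\varphi(y-m)=y$.

Put $\delta=2^{-n}$ and $J(n)=J\cap\{1,\dots,n\}$. For any function $u$ on $\mathbb R^J$, define the cylinder function
$$A_nu(y)=\sum_{z\in(\delta\mathbb Z)^{J(n)}}u(z)\prod_{j\in J(n)}\varphi\Big(\frac{y_j-z_j}{\delta}\Big),$$
where $z$ is padded with zeros. This is a convex combination of values of $u$. Its nodes lie within $2\delta$ of $y$ in the coordinates $J(n)$, and their barycentre agrees with $y$ in those coordinates. Set
$$g_n=A_n\big(2p(\delta,\cdot)-p(2\delta,\cdot)\big),\qquad h_n=A_n\big(p(2\delta,\cdot)-p(\delta,\cdot)\big)/\delta .$$

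Let $z_n$ be any node used at $x+w_n$. Each coordinate of $2^n(z_n-x)$ is bounded, so (1) gives
$$p(c\delta,z_n)=f(x)+c\delta h(x)+f'(x)(z_n-x)+o(\delta),\qquad c=1,2.$$
Since the choice of nodes was arbitrary, the error is uniform over the nodes. For large $n$, the form $f'(x)$ involves only coordinates in $J(n)$. Averaging proves part 1.

For part 2, take a smooth partition of unity $(\theta_n)_{n\ge1}$ on $(0,\infty)$ with $\theta_1$ supported in $[1/4,\infty)$ and $\theta_n$ supported in $[2^{-n-1},2^{-n+1}]$ for $n\ge2$. For $t\ne0$ put
$$P(t,\cdot)=\sum_n\theta_n(|t|)g_n,\qquad q(t,\cdot)=\ell(t)\sum_n\theta_n(|t|)h_n,$$
and put $P(0,\cdot)=f$ and $q(0,\cdot)=0$. Away from $t=0$ the sums are locally finite. At $t=0$, condition (1) follows from part 1. ∎

## 5. Derivatives of admissible functionals

Fix an admissible $F$ and a slice $a=(f,f')$. Restricting to a line gives a $1$-plot through $a$. Lemma 4.4 then gives a $1$-plot $P$ through $a$ with velocity zero.

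Let $V$ be the vector space of velocities of null $1$-plots. Adding or subtracting $P$ shows that $V$ is also the set of velocities of $1$-plots through $a$. It is closed under setting a function to zero on any set of components.

### 5.1 The derivative is a linear form

**Lemma 5.1.** *For a $1$-plot $p$ through $a$, the number $(Fp)'(0)$ depends only on the velocity $h$ of $p$. The resulting map $L:V\to\mathbb R$ is linear.*

*Proof.* Let $p$ and $\tilde p$ pass through $a$ with the same velocity. At $t=0$, their difference is $o(|s_n|)$ along conical sequences. Hence
$$r=p+\sin^2(1/t)\,(\tilde p-p),\qquad r(0,\cdot)=f,$$
is a plot. The differentiable function $Fr$ agrees with $Fp$ along one sequence tending to $0$, and with $F\tilde p$ along another. So $(Fp)'(0)=(F\tilde p)'(0)$.

Given $h^1,h^2\in V$, Lemma 4.4 provides a $2$-plot $r$ through $a$ with $\dot r(0,\cdot)\lambda=\lambda_1h^1+\lambda_2h^2$. Restriction to lines gives $L(\lambda_1h^1+\lambda_2h^2)=D(Fr)(0)\lambda$ for $\lambda\ne0$. Thus $L$ is additive and commutes with non-zero scalars, so it is linear. ∎

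### 5.2 Automatic continuity

Let $q_n$ be null $1$-plots, and let $t_n>0$ satisfy $t_{n+1}\le t_n/4$. Choose a smooth partition of unity $(\eta_n)$ on $(0,\infty)$ with $\eta_n(t_n)=1$, with $\eta_1$ supported in $[t_2,\infty)$, and with $\eta_n$ supported in $[t_{n+1},2t_n]$ for $n\ge2$. The *splice* of the $q_n$ at the times $t_n$ is
$$q(t,\cdot)=\sum_n\eta_n(|t|)\,q_n(t,\cdot),\qquad q(0,\cdot)=0.$$
It satisfies (1) at every $t\ne0$.

**Lemma 5.2** (Splicing). *Let $q_n$ have velocity $h_n$. Suppose there are $\varepsilon_n>0$ such that the splice is a null plot with velocity $h$ whenever $t_n\le\varepsilon_n$ for all $n$. Then $L(h_n)\to L(h)$.*

*Proof.* Choose the $t_n$ successively, so small that $t_n\le\varepsilon_n$ and
$$\Big|\frac{F(P+q_n)(t_n)-F(f)}{t_n}-L(h_n)\Big|\le\frac1n .$$
At time $t_n$ the plots $P+q_n$ and $P+q$ agree. So these difference quotients tend to $L(h)$. ∎

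A *test function* on $\mathbb R^J$ is a bounded cylinder function with bounded gradient. Functions on one component are extended by zero to $X$.

For functions on $\mathbb R^J$, write $h_n\rightsquigarrow h$ if for all $x$ and $\varepsilon>0$ there is $N$ such that
$$|h_n(y)-h(x)|\le\varepsilon\qquad\text{whenever }n\ge N\text{ and }y=_Nx.$$
For finite $J$ this is pointwise convergence. In general, compactness shows that on every box the limit $h$ is continuous and the convergence is uniform.

**Lemma 5.3.**

1. *If $h_n,h\in V$ and, on each component, $h_n=h$ for all large $n$, then $L(h_n)\to L(h)$.*
2. *If test functions $h_n$ satisfy $h_n\rightsquigarrow h$, then $h\in V$ and $L(h_n)\to L(h)$.*
3. *The restriction of any $h\in V$ to a component is such a limit of test functions.*

*Proof.* For part 1 we may assume $h=0$. Choose null plots $q_n$ with velocities $h_n$, and set $q_n$ to zero on each component where $h_n=0$. On any given component, every splice vanishes for small $|t|$. Apply Lemma 5.2.

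For part 2, take $q_n=th_n$. Let $\Lambda_n\ge1$ be a Lipschitz constant of $h_n$ for the supremum distance, and put $\varepsilon_n=1/(n^2\Lambda_n)$. Suppose $t_n\le\varepsilon_n$. Let $(s_m,w_m)$ be conical, and choose any $n_m$ with $\eta_{n_m}(|s_m|)\ne0$. Then $n_m\to\infty$, and eventually $|s_m|\le2t_{n_m}$.

Obtain $y_m$ from $x+w_m$ by resetting the $j$-th coordinate to $x_j$ whenever $|w_{m,j}|\le n_m|s_m|$. For each $N$ we eventually have $y_m=_Nx$. Hence $h_{n_m}(y_m)\to h(x)$. Moreover,
$$|h_{n_m}(x+w_m)-h_{n_m}(y_m)|\le\Lambda_{n_m}n_m|s_m|\le2/n_m$$
for large $m$. So the splice satisfies $q(s_m,x+w_m)=s_mh(x)+o(|s_m|)$, and Lemma 5.2 applies.

For part 3, the functions $h_n$ of Lemma 4.4 satisfy $h_n\rightsquigarrow h$. Indeed, that lemma allows any increments whose coordinates are each eventually zero. Choose smooth bounded $\kappa_n:\mathbb R\to\mathbb R$ with bounded derivative, equal to the identity on $[-n,n]$. Precomposing $h_n$ with $\kappa_n$ in every coordinate gives test functions with the same $\rightsquigarrow$-limit. ∎

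### 5.3 The derivative is a measure

**Theorem 5.4** (Representation). *Let $F$ be admissible and let $a$ be a slice. There is a unique $\mu_a\in M(X)$ such that*
$$D(Fp)(t)v=\int\dot p(t,x)v\;d\mu_a(x)$$
*whenever the plot $p$ has slice $a$ at $t$. In particular, $F$ has a forward rule.*

*Proof.* By restriction to lines, it suffices to represent $L$ on $V$.

*Step 1: only finitely many components matter.* Call $A\subseteq I$ *negligible* if $L$ vanishes on all $h\in V$ supported on the components in $A$. By linearity and Lemma 5.3(1), countable unions of negligible sets are negligible. There is no infinite disjoint family of non-negligible sets. Such a family would give $h_n$ with $L(h_n)=1$ that are eventually zero on each component, contrary to the same lemma.

Recall that $I\subseteq\mathbb R$. Let $I_0$ be the set of reals all of whose neighbourhoods meet $I$ in a non-negligible set. Any infinite subset of $\mathbb R$ has infinitely many points with pairwise disjoint neighbourhoods, so $I_0$ is finite. The set $I\setminus I_0$ is covered by countably many negligible sets, so it is negligible. We may therefore treat one component $\mathbb R^J$ at a time.

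*Step 2: only finitely many values of each coordinate matter.* Call an open set $U\subseteq\mathbb R$ *$j$-negligible* if $L$ vanishes on every test function supported in $\{x:x_j\in C\}$ for some compact $C\subset U$. Let $Z_j$ be the set of reals with no $j$-negligible neighbourhood.

If $Z_j$ were infinite, there would be test functions $h_n$ with $L(h_n)=1$, supported over pairwise disjoint intervals of the $j$-th coordinate. Then $h_n\rightsquigarrow0$, contrary to Lemma 5.3(2). So $Z_j$ is finite. A partition of unity shows that $\mathbb R\setminus Z_j$ is $j$-negligible. Put $K=\prod_jZ_j$.

*Step 3: $L$ vanishes on test functions that vanish on $K$.* Let $h$ be such a function. Choose $N$ so that $h$ depends only on the coordinates $J(N)$. If some $Z_j$ is empty, also require $j\in J(N)$ for one such $j$.

Choose smooth $\chi_{j,n}$ with compact support in $\mathbb R\setminus Z_j$, converging pointwise to $1$ on that set. Put
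$$h_n(x)=h(x)\prod_{j\in J(N)}\big(1-\chi_{j,n}(x_j)\big).$$
Expanding the product and using Step 2 gives $L(h_n)=L(h)$. The $h_n$ depend on a fixed finite set of coordinates and tend pointwise to zero. Thus $h_n\rightsquigarrow0$, and $L(h)=0$.

*Step 4: the measure.* The restrictions of test functions to $K$ are exactly the locally constant functions on $K$. Each of the latter extends to a test function with the same supremum norm. By Step 3, $L$ induces a linear form on them.

This form is bounded. Otherwise there would be test functions tending uniformly to zero with $L(h_n)=1$, contrary to Lemma 5.3(2). Locally constant functions are dense in $C(K)$. So the Riesz representation theorem gives a finite signed measure $\mu$ on $K$ with $L(h)=\int h\,d\mu$ for test functions $h$. Lemma 5.3(2) and (3), together with uniform convergence on $K$, extend this identity to all $h\in V$ supported on the component.

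Summing over the finitely many relevant components gives $\mu_a$. It is unique, because finitely many boxes in a component lie in one box, and test functions determine a measure on a box.

Finally, extend $L$ linearly from $V$ to $\mathbb R^X$ and apply Proposition 4.3. ∎

### 5.4 Every such measure occurs

**Proposition 5.5.** *Let $\mu\in M(X)$. Define $F_\mu(f)=\int f\,d\mu$ if $f$ is continuous on every box, and $F_\mu(f)=0$ otherwise. Then $F_\mu$ is admissible, and its derivative at every slice is $\mu$.*

*Proof.* Let $p$ be a plot, and fix $t$, $x$ and $\varepsilon>0$. There is $N$ such that
$$|p(t+s,y)-p(t,x)-\dot p(t,x)s|\le\varepsilon|s|\qquad\text{for }0<|s|\le1/N\text{ and }y=_Nx.$$
Otherwise the counterexamples $(s_N,y_N-x)$ would form a conical sequence violating (1).

Letting $s\to0$ with $y$ fixed gives $p(t,y)=p(t,x)$ and $\|\dot p(t,y)-\dot p(t,x)\|\le\varepsilon$. So $p(t,\cdot)$ and $\dot p(t,\cdot)$ are continuous on boxes. By compactness,
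$$p(t+s,\cdot)=p(t,\cdot)+\dot p(t,\cdot)s+o(|s|)$$
uniformly on each box. Integrate against $\mu$. ∎

## 6. Forward rules and reverse rules

### 6.1 Inductive and coinductive domains

**Theorem 6.1.** *The following are equivalent.*

1. *Every functional of type $(\sigma\to\mathbf{real})\to\mathbf{real}$ with a forward rule has a reverse rule.*
2. *Every $J_i$ is finite.*

*Proof.* Finite combinations of point evaluations belong to $M(X)$. By Proposition 4.3 and the uniqueness in Theorem 5.4, an admissible $F$ therefore has a reverse rule exactly when every $\mu_a$ has finite support.

If every $J_i$ is finite, then every box is finite. If some $J_i$ is infinite, let $e_n$ be its $n$-th unit vector. The measure $\mu=\sum_n2^{-n}\delta_{e_n}$ lives on the box $\{0,1\}^{J_i}$ and has infinite support. So $F_\mu$ has a forward rule and no reverse rule. ∎

The condition holds for all inductive data types. It also holds for some coinductive ones, such as Boolean streams and $\nu\alpha.\,\mathbf{real}+\alpha$. It fails for $\mathbf{stream}=\nu\alpha.\,\mathbf{real}\times\alpha$.

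For example, $f\mapsto\sum_n2^{-n}f(e_n)$ has a forward rule on $\mathbf{stream}\to\mathbf{real}$. In contrast, no functional on $\mathbf{real}\to\mathbf{real}$ that agrees with $f\mapsto\sum_n2^{-n}f(1/n)$ on smooth functions has a rule in either mode.

### 6.2 Simple types

*Simple types* are generated from $\mathbf{real}$ by binary products and function types. The order of $\mathbf{real}$ is $0$, the order of a product is the maximum of the orders of its factors, and $\operatorname{ord}(\tau\to\rho)=\max(\operatorname{ord}\tau+1,\operatorname{ord}\rho)$.

**Theorem 6.2.** *Let $\rho$ be a simple type. Every element of $\rho$ with a forward rule has a reverse rule if and only if $\operatorname{ord}\rho\le2$.*

*Proof.* By currying, a type of order at most two is isomorphic to a finite product of types
$$\Big(\prod_{i=1}^l(\mathbf{real}^{d_i}\to\mathbf{real})\Big)\to\mathbf{real}\;\cong\;\Big(\Big(\coprod_{i=1}^l\mathbf{real}^{d_i}\Big)\to\mathbf{real}\Big)\to\mathbf{real},$$
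with $l,d_i\ge0$. These isomorphisms have the same underlying functions in each scone. Theorem 6.1 applies to every factor.

For the converse, write $\tau\lhd\rho$ if there are functions $i:\tau\to\rho$ and $r:\rho\to\tau$ that lift to morphisms of all three scones and satisfy $ri=\mathrm{id}$. This relation is transitive. By (F2), it is preserved by forming function types in either argument. If $e\in\tau$ has a forward rule but no reverse rule, then the same is true of $i(e)\in\rho$.

Put $\pi_0=\mathbf{real}$ and $\pi_{n+1}=\pi_n\to\mathbf{real}$. Every simple type has a zero element. So the factors of a product and the codomain of a function type are retracts in this sense. In particular $\pi_0\lhd\rho$ for every $\rho$. If $\operatorname{ord}\rho\ge n\ge1$, then descending through factors and codomains reaches a type $\tau\to\tau'$ with $\operatorname{ord}\tau\ge n-1$. Induction gives $\pi_n\lhd\rho$.

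Next, $\mathbf{stream}\lhd\pi_1$, using
$$i(y)(x)=\sum_ny_n\,b(x-n),\qquad r(f)=(f(n))_n .$$
The map $r$ is a tuple of evaluations. Along any probe $(y(t),x(t))$, the sum defining $i$ is locally finite in $t$. Its termwise differential therefore gives a rule in both modes.

Consequently $(\mathbf{stream}\to\mathbf{real})\to\mathbf{real}\;\lhd\;\pi_3\;\lhd\;\rho$ whenever $\operatorname{ord}\rho\ge3$. Apply Theorem 6.1. ∎

### 6.3 Jointly differentiable families suffice

The logical relation contains plots that are not jointly differentiable. For inductive data, the finite support phenomenon does not depend on them. The hypothesis below only asks that $t\mapsto F(\lambda x.\,p(t,x))$ be differentiable whenever $p$ is.

For the rest of the paper, $X$ is a countable disjoint union of Euclidean spaces. Fix increasing compact sets $X_m$ whose interiors cover $X$.

**Theorem 6.3.** *Let $F$ be a real function on the differentiable functions $X\to\mathbb R$. Suppose that $Fp$ is differentiable for every $k$ and every differentiable $p:\mathbb R^k\times X\to\mathbb R$. Then for each differentiable $f$ there is a finitely supported $c:X\to\mathbb R$ such that*
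$$D(Fp)(t)=\sum_xc(x)\,\partial_tp(t,x)$$
*for all such $p$ with $p(t,\cdot)=f$.*

*Proof.* The gluing in Lemma 5.1 preserves joint differentiability. So the derivative along one-parameter families through $f$ is a function $L$ of their velocity. The families $f+t_1h^1+t_2h^2$ show that $L$ is linear on $C^\infty(X)$.

Let smooth $h_n$ converge pointwise to $h$. Splice the families $th_n$ at times satisfying $t_n\sup_{X_n}|\nabla h_n|\le1/n$. For fixed $x$, small $w$, large $n$ and $|s|\le2t_n$,
$$|s\,h_n(x+w)-s\,h(x)|\le\tfrac2n|w|+|s|\,|h_n(x)-h(x)|.$$
So the splice is jointly differentiable, with velocity $h$. The proof of Lemma 5.2, with the constant family $f$ as $P$, gives $L(h_n)\to L(h)$.

Let $Z$ be the set of points each of whose neighbourhoods supports a smooth $h$ with $L(h)\ne0$. Functions with disjoint supports tend pointwise to zero, however they are scaled. Hence $Z$ is finite. By a partition of unity, $L$ vanishes on smooth functions with compact support in $X\setminus Z$. Every smooth function vanishing on $Z$ is a pointwise limit of a sequence of these. So on $C^\infty(X)$, the form $L$ is a combination of evaluations at points of $Z$.

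Differentiable families are plots, so Lemma 4.4 makes every velocity a pointwise limit of smooth functions. The formula for $L$ therefore holds for all velocities. Restriction to lines gives the statement for all $k$. ∎

## 7. Generic sequentiality over inductive data

We now pass from the derivative of an admissible functional to its values. A *strategy* assigns to each finite list of real answers either a point of $X$ to query or a real output. It *computes* $F$ on a set $U$ if, for every $f\in U$, answering each query $x$ by $f(x)$ leads to the output $F(f)$ after finitely many calls. We impose no regularity or computability on strategies.

Give $E=C^\infty(X)$ its usual Fréchet topology. Distances are Euclidean within a component of $X$ and infinite between components. Let $F$ be admissible.

### 7.1 Stability under perturbations

**Lemma 7.1.** *Let $f,h_n\in E$.*

1. *If $h_n\to0$ uniformly on compact sets, then $F(f+h_n)\to F(f)$.*
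2. *If each point lies in the support of only finitely many $h_n$, then $F(f+h_n)=F(f)$ for all large $n$.*

*Proof.* For positive times with $t_{n+1}\le t_n/4$, consider
$$p(t,\cdot)=f+\sum_nb(t/t_n-1)\,h_n.$$
Suppose that $h_n(x+w_n)=o(t_n)$ for every $x$ and every $w_n=O(t_n)$. Then $p$ is a plot with the same slice and velocity at $0$ as the constant plot $f$. By Lemma 5.1,
$$F(f+h_n)-F(f)=o(t_n).\tag{5}$$

For part 1, every subsequence has a further subsequence with $\sup_{X_n}|h_n|\le8^{-n}$. Take $t_n=4^{-n}$.

For part 2, suppose the conclusion fails, and pass to a subsequence on which all the differences are non-zero. Choose
$$t_n\le|F(f+h_n)-F(f)|,\qquad t_n\sup_{X_n}\|D^2h_n\|\le1/n.$$
For each $x$, both $h_n(x)$ and $Dh_n(x)$ eventually vanish. Taylor's formula gives $h_n(x+w_n)=o(t_n)$, and (5) is a contradiction. ∎

Say that $h\in E$ is *felt* at $f$ if $F(f+h)\ne F(f)$. Suppose a felt $h$ vanishes on a finite set $Z$. Multiplying by cutoffs approximates $h$ uniformly on compact sets by functions with compact support in $\operatorname{supp}h\setminus Z$. By Lemma 7.1(1), one of these is felt. We call this *trimming* $h$.

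### 7.2 The sequentiality theorem

**Theorem 7.2.** *Every non-empty open subset of $E$ contains a non-empty open set on which $F$ is computed by a strategy with a bounded number of calls.*

*Proof.* Let $E_m$ be the set of $f$ for which there is $Z\subseteq X_m$, with $|Z|\le m$, satisfying the following condition:

> $(\ast)$ No $h$ that vanishes on $Z$ is felt at $f$ if its support lies in an open ball of radius $1/m$, in $X\setminus X_m$, or in the open $1/m$-neighbourhood of $Z$.

*Step 1: the sets $E_m$ cover $E$.* Given $f$, let $Z$ be the set of points each of whose neighbourhoods contains the support of a felt function. By Lemma 7.1(2), $Z$ is finite.

Suppose that $(\ast)$ fails for all large $m$. Choose trimmed witnesses $h_m$, and pass to a subsequence whose supports are all of the same one of the three kinds. For the second and third kinds, each point lies in only finitely many supports. For the first kind, we may assume that the centres either leave every compact set or converge to a point $z$. In the latter case $z\in Z$, so the supports shrink to $z$ while avoiding it. Again each point lies in only finitely many supports. Every case contradicts Lemma 7.1(2).

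*Step 2: each $E_m$ is closed.* Let $f_n\to f$, with witnesses $Z_n$ for $f_n\in E_m$. Along a subsequence, enumerations of the $Z_n$ converge to an enumeration, possibly with repetitions, of a set $Z\subseteq X_m$.

Suppose that $h$ violates $(\ast)$ for $f$ and $Z$, and trim it. For large $n$, it vanishes on $Z_n$ and has a support of the permitted kind for $Z_n$. By continuity of $F$, it is also felt at $f_n$. This is a contradiction.

By Baire's theorem, the given open set contains a non-empty open $U\subseteq E_m$ for some $m$. Choose a witness $Z(f)$ for every $f\in U$.

*Step 3: localization.* Call a closed ball *small* if its radius is at most $1/(4m)$. Consider $f\in U$ and disjoint small balls $D_1,\dots,D_n$, each containing the support of a function felt at $f$. Each $D_i$ meets $Z(f)$, so $n\le m$. Choose such data with $n$ maximal, at $f=f_0$.

The same functions are felt throughout an open neighbourhood $U_1\subseteq U$ of $f_0$. Thus, for $f\in U_1$, every $D_i$ meets $Z(f)$. By maximality, no function supported in a small ball disjoint from $\bigcup D_i$ is felt at $f$.

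Choose $\chi\in E$ equal to $1$ near $\bigcup D_i$ and supported within distance $1/(4m)$ of that set. For every $f\in U_1$, its support lies in the $1/m$-neighbourhood of $Z(f)$. Write
$$1-\chi=\rho_0+\dots+\rho_l,$$
where $\rho_0$ is supported in $X\setminus X_m$ and each other $\rho_j$ is supported in a small ball disjoint from $\bigcup D_i$. No smooth multiple of any $\rho_j$ is felt at any point of $U_1$.

Take an open neighbourhood $U_2\subseteq U_1$ of $f_0$ such that $f+(\rho_0+\dots+\rho_j)(f_0-f)\in U_1$ for all $j$ and all $f\in U_2$. For any $u\in E$ write $u^*=f_0+\chi(u-f_0)$. Adding the terms one at a time gives
$$f^*\in U_1\quad\text{and}\quad F(f)=F(f^*)\qquad(f\in U_2).$$

*Step 4: certificates.* For $f\in U_2$ put $C(f)=Z(f^*)$. We claim that if $f,g\in U_2$ agree on $C(f)\cap C(g)$, then $F(f)=F(g)$.

Choose $u\in E$ equal to $f$ on $C(f)$ and to $g$ on $C(g)$. The function $u^*-f^*=\chi(u-f)$ vanishes on $Z(f^*)$ and is supported in its $1/m$-neighbourhood. By $(\ast)$, $F(u^*)=F(f^*)$. Likewise $F(u^*)=F(g^*)$, which proves the claim.

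*Step 5: the strategy.* If all members of $U_2$ consistent with the answers so far have the same value, output that value. Otherwise choose consistent $g,g'\in U_2$ with $F(g)\ne F(g')$, query $C(g)\cup C(g')$, and repeat.

Let $f\in U_2$ be the actual input. In each round one of the two chosen functions, say $g$, has $F(g)\ne F(f)$. By Step 4, $f$ and $g$ differ at a point of $C(f)\cap C(g)$. That point has not been queried before, because $g$ is consistent. So every round queries a new point of $C(f)$. There are at most $m$ rounds and $2m^2$ calls. ∎

### 7.3 An admissible functional that is not sequential

Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-\frac12,\frac12]$ and to $1$ outside $(-1,1)$. For any $f:\mathbb R\to\mathbb R$, define
$$G(f)=\prod_{n\ge1}\Big(1-\prod_{i=0}^{n-1}\theta\big(f(\tfrac{i+1}n)-f(\tfrac in)\big)\Big).$$
The partial products decrease, so they converge.

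**Proposition 7.3.** *$G$ has forward and reverse rules, but no strategy computes it on $C^\infty(\mathbb R)$.*

*Proof.* Fix a plot $p$ and a parameter $t_0$. By (1), for each $x\in(0,1)$ there are a rational $c$ and an integer $l$ such that $|p-c|\le1/5$ on the cone
$$\{(t,y):|y-x|\le|t-t_0|\le1/l\}.$$
By Baire's theorem, one pair $(c,l)$ works for a set of $x$ that is dense in some open interval $W\subseteq(0,1)$. The corresponding cones cover $\{0<|t-t_0|\le1/l\}\times W$. By continuity in $t$, the bound also holds on $\{t_0\}\times W$.

For large $n$, the interval $W$ contains two consecutive points $i/n$ and $(i+1)/n$. For all such $n$, the $n$-th factor of $Gp$ is $1$ throughout $|t-t_0|\le1/l$. So $Gp$ is locally a finite product of differentiable functions. Hence $G$ is admissible, and Theorems 5.4 and 6.1 give both rules.

We have $G(0)=1$. Suppose a strategy halts on the input $0$ after querying a finite set $Q$. Choose a prime $n$ such that no $i/n$ with $0<i<n$ lies in $Q$. Choose a smooth $f$ that vanishes on $Q\cup\{0,1\}$ and has $f(i/n)=i$ for $0<i<n$. The strategy gives the same output on $f$ as on $0$, but $G(f)=0$. ∎

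## 8. Related work

The finite cotangents at function types come from Vákár (2021) and Vákár and Smeding (2022). Kerjean and Pédrot (2024) relate such finite collections of counter-information to the Dialectica interpretation. The scone studied here, with its merely differentiable maps and its coinductive types, is that of [LV]. It builds on the logical relations of Barthe, Crubillé, Dal Lago and Gavazzo (2020) and of Huot, Staton and Vákár (2020).

Recent work removes dependent types from reverse CHAD for variants (Lucatelli Nunes, Simm and Vákár 2026) and treats finite probability and discrete effects (Simm, Lucatelli Nunes and Vákár 2026). These correctness results start from rules supplied for the primitives. Our results concern the existence of such rules. To our knowledge, it had not been determined when forward rules imply reverse rules at function types, or which linear forms can occur as derivatives there.

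The closest analytic theory is the calculus of Kriegl and Michor (1997), in which a functional is smooth if it preserves smooth curves. On $C^\infty(\mathbb R^d)$ its derivatives are the compactly supported distributions. Theorems 5.4 and 6.3 are counterparts for differentiable families, and the resulting cotangent space is much smaller. Placing a rapidly converging sequence on a curve is a standard device of that theory, and our splicing arguments adapt it. Sherman, Michel and Carbin (2021) differentiate integration as a higher-order primitive in a different semantics, to which our theorems do not apply.

Several other ingredients are classical. Step 1 of Theorem 5.4 is a version of the Mackey–Ulam argument for linear forms on products (Mackey 1944). Lemma 4.4 uses ordinary quasi-interpolation. The uniformity on boxes in Proposition 5.5 is analogous to the uniform continuity behind the fan functional (see Longley and Normann 2015). The last step of Theorem 7.2 is the passage from certificates to decision trees of Blum and Impagliazzo (1987). Sieber (1992) designed logical relations to detect sequentiality. Theorem 7.2 shows that a relation designed for differentiation also enforces it, generically and over inductive data.

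## References

Abbott, M., Altenkirch, T. and Ghani, N. (2005). Containers: constructing strictly positive types. *Theoretical Computer Science* 342.

Barthe, G., Crubillé, R., Dal Lago, U. and Gavazzo, F. (2020). On the versatility of open logical relations. *ESOP*.

Blum, M. and Impagliazzo, R. (1987). Generic oracles and oracle classes. *FOCS*.

Huot, M., Staton, S. and Vákár, M. (2020). Correctness of automatic differentiation via diffeologies and categorical gluing. *FoSSaCS*.

Kerjean, M. and Pédrot, P.-M. (2024). ∂ is for Dialectica. *LICS*.

Kriegl, A. and Michor, P. W. (1997). *The Convenient Setting of Global Analysis*. American Mathematical Society.

Longley, J. and Normann, D. (2015). *Higher-Order Computability*. Springer.

Lucatelli Nunes, F., Simm, D. and Vákár, M. (2026). Simply typed reverse-mode automatic differentiation with variants: denotational correctness via idempotent completion. arXiv:2607.14453.

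[LV] Lucatelli Nunes, F. and Vákár, M. (2023). CHAD for expressive total languages. *Mathematical Structures in Computer Science* 33.

Mackey, G. W. (1944). Equivalence of a problem in measure theory to a problem in the theory of vector lattices. *Bulletin of the American Mathematical Society* 50.

Sherman, B., Michel, J. and Carbin, M. (2021). $\lambda_S$: computable semantics for differentiable programming with higher-order functions and datatypes. *POPL*.

Sieber, K. (1992). Reasoning about sequential functions via logical relations. In *Applications of Categories in Computer Science*. Cambridge University Press.

Simm, D., Lucatelli Nunes, F. and Vákár, M. (2026). Backpropagation for effectful languages I: finite probability and discrete output algebraic effects. arXiv:2607.13935.

Vákár, M. (2021). Reverse AD at higher types: pure, principled and denotationally correct. *ESOP*. arXiv:2007.05283.

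Vákár, M. and Smeding, T. (2022). CHAD: Combinatory Homomorphic Automatic Differentiation. *ACM Transactions on Programming Languages and Systems* 44.
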